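\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\W}{\mathbf{W}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bl}{\bm{l}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\beps}{\bm{\varepsilon}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}

\title{\bf Root-$n$ Inference on Spatial Impacts without Choosing between Autoregressive and Matrix Exponential Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

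\begin{document}
\maketitle

\begin{abstract}
Spatial impact measures are computed after a decay law has been chosen, usually the spatial autoregressive (SAR) or the matrix exponential spatial specification (MESS). We show that this choice can be avoided at no cost in rate. We study an infinite-dimensional model that contains both specifications, their Durbin and fractional versions, and compositions of arbitrarily many positive spillover stages. We construct confidence intervals that are valid uniformly over this model, under unknown heteroskedasticity, and have expected length $O(n^{-1/2})$ at every specification of finite order. Unpenalized least squares attains the same rate. A converse shows that finite order is also necessary. We then ask what remains if spillovers are only known to decay log-concavely. The best valid interval for the total impact still has length at most $n^{-1/2+o(1)}$ when the MESS is true. When the SAR model is true, we find its exact order on every connected network of bounded degree. On random regular networks, it is polynomially longer than $n^{-1/2}$.
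\end{abstract}

\section{Introduction and motivation}

A spatial regression specifies who interacts with whom, through a weights matrix $\W$, and how effects decay over successive rounds of interaction. The spatial autoregressive (SAR) model uses the multiplier $(\I-\alpha\W)^{-1}$. The matrix exponential spatial specification (MESS) of \citet{LP07} uses $e^{-\lambda\W}$. The review of \citet{YDTJ} describes the resulting practice in detail: a specification is selected, its parameters are estimated, and impact measures are reported with standard errors that treat the specification as known.

The decay law matters most for the total impact. If the multiplier is $g(\W)$ and $\W$ is row-normalized, the total impact is $g(1)$. The eigenvector associated with the eigenvalue one is constant, so the intercept absorbs it. Hence $g(1)$ has to be extrapolated from the rest of the spectrum, and the functional form does the extrapolating. This raises the question, in the spirit of \citet{GO12}, whether a precisely estimated impact reflects the data or the specification.

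In this paper, we answer this question in a model indexed by an unknown measure $\nu$. An atom of $\nu$ at zero is a MESS stage, and other atoms are autoregressive, moving average or fractional stages. The measure may have a bounded number of negative atoms, and its positive part may have any shape. The number of its support points is the \emph{order} of the specification. We obtain three results.

First, a single confidence interval is valid uniformly over the whole model and has expected length $O(n^{-1/2})$ at every specification of finite order (Theorem~\ref{t:ci}). It does not use the order and involves no selection step. The network may be directed, and the disturbances may have heteroskedasticity of unknown form. Least squares over the whole model is also root-$n$ consistent at these specifications (Theorem~\ref{t:ls}).

Second, finite order is necessary. On connected networks of bounded degree with independently drawn regressors, no valid interval for a nonzero total impact has root-$n$ length at an interior specification of infinite order. Without the restriction on negative atoms, root-$n$ length is lost at finite order as well (Theorem~\ref{t:converse}).

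Third, the SAR model and the MESS behave differently when only log-concave decay is assumed (Theorem~\ref{t:lc}). A MESS total impact can still be learned at almost the parametric rate. For a SAR total impact, the shortest valid interval has expected length of exact order $\alpha^{K_n}$, where $K_n$ is the first $j$ with $\alpha^{2j}\tr(\W^{2j})\le1$. On a random network with ten neighbors per unit and $\alpha=0.6$, this is $n^{-1/4+o(1)}$. The MESS thus has a statistical advantage in addition to its computational one.

Large sample theory for the MESS is due to \citet{DJL15}, and inference on impacts within a given model is studied by \citet{Arbia20}. \citet{HL13} and \citet{LL19} test the SAR model and the MESS against each other, and \citet{YDT22} consider selection and averaging over weights matrices. These methods compare finitely many parametric candidates, and intervals computed after selection are in general not uniformly valid \citep{LPo05}. Nesting the candidates creates singular points. For example, \citet{JL18} show that irrelevant Durbin regressors slow the nonlinear two-stage least squares estimator of $\lambda$ to the rate $n^{1/4}$. Our bounds for impacts are uniform across such points. Models of growing dimension \citep{PSB02,GR15} and models that only bound the decay of spillovers \citep{Leung22,FN26} are more flexible, but give rates slower than root-$n$ in general. To our knowledge, no earlier procedure combines validity over an infinite-dimensional family of decay laws with root-$n$ length at both the SAR model and the MESS.

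The closest mathematical result is that of \citet{ZV26}. They show that nonparametric maximum likelihood in Gaussian and Poisson mixtures has parametric rates when the mixing distribution has finite support, and that the likelihood ratio statistic is tight only in that case. Our dichotomy is of the same kind. Here, however, the measure enters nonlinearly, has negative atoms at unknown places, is confounded with unknown polynomials, and is observed through one network whose spectrum may be complex. We also borrow several tools. Integrating a positive measure against a squared polynomial is classical in moment theory \citep{KS66} and underlies the recovery of positive spikes \citep{dCG12}. Growth inequalities like \eqref{e:growth} define the Bernstein classes of \citet{RY97}. The benchmark in Section~\ref{s:lc} is that of \citet{CLX13}, the two-point argument follows \citet{Low97}, and truncation as a means of extrapolating analytic functions is analyzed by \citet{DT19}.

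Section~\ref{s:model} presents the model. Section~\ref{s:ls} gives the main inequality and the estimator, and Section~\ref{s:impact} gives the intervals. Section~\ref{s:limits} contains the converse and the log-concave case. Section~\ref{s:end} concludes. Proofs are in the Appendix.

\section{Model specification}\label{s:model}

Fix $a\in(0,1)$, $B>0$ and integers $p,r\ge0$. For $|t|\le a$ and $|z|<1/a$, let $\kappa_t(z)=\sum_{j\ge1}t^{j-1}z^j/j$. Thus $\kappa_0(z)=z$, and $\kappa_t(z)=-t^{-1}\log(1-tz)$ otherwise. Let $\mathcal N$ be the set of signed measures on $[-a,a]$ whose total variation is at most $B$ and whose negative part is concentrated on at most $r$ points. For a signed measure $\nu$, define
\[
H_\nu(z)=\exp\Bigl(\int\kappa_t(z)\,\nu(dt)\Bigr).
\]
We consider the model
\begin{equation}\label{e:model}
H_\nu(\W)^{-1}\Y=c\,\bl+\sum_{j=0}^p\W^j\X\bm\beta_j+\U,\qquad e^{\rho\M}\U=\V,
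\end{equation}
where $\Y$ is the $n\times1$ outcome vector, $\bl$ is a vector of ones, $\X=(\X_1,\dots,\X_k)$ holds the regressors, $\W$ and $\M$ are known weights matrices, and $\V=(v_1,\dots,v_n)^\top$. The parameter is $\theta=(\nu,c,\bm\beta_0,\dots,\bm\beta_p,\rho)$. It ranges over the set $\Theta$ on which $\nu\in\mathcal N$ and all scalar components lie in $[-B,B]$. With weak convergence on $\mathcal N$, this set is compact.

Let $\delta_t$ be the unit mass at $t$. The model has the following special cases:
\begin{enumerate}
\item $\nu=-\lambda\delta_0$ gives $H_\nu(z)=e^{-\lambda z}$, which is the MESS(1,1), with Durbin terms if $p\ge1$;
\item $\nu=\alpha\delta_\alpha$ gives the SAR multiplier $(1-\alpha z)^{-1}$, and other masses at $\alpha$ give its fractional powers;
\item $\nu=\tau\delta_{-\tau}$ gives the moving average multiplier $1+\tau z$;
\item adding measures multiplies the corresponding multipliers.
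\end{enumerate}
Within the bounds $a$ and $B$, it therefore contains all finite and infinite products $e^{-\lambda z}\prod_i(1+\tau_iz)/\prod_i(1-\alpha_iz)$ with $-\lambda,\tau_i,\alpha_i\ge0$. These are the generating functions of totally positive sequences \citep{AESW51}. Up to $r$ further stages may have the opposite sign, and the Durbin coefficients may have any signs. We write $\Theta_N$ for the set of parameters of order at most $N$, that is, those for which $\nu$ has at most $N$ support points.

The reduced form is
\[
\Y=\bmu_\theta+\A_\theta\V,\qquad \bmu_\theta=b\,\bl+\sum_{i=1}^kg_i(\W)\X_i,\qquad \A_\theta=H_\nu(\W)e^{-\rho\M},
\]
where $b=cH_\nu(1)$, $g_i=q_iH_\nu$ and $q_i(z)=\sum_{j=0}^p\beta_{ji}z^j$. Here we have used the row normalization in Assumption~\ref{a:W}.

\begin{assumption}\label{a:v}
The $v_i$ are independent, with $\E v_i=0$ and $\E v_i^4\le C_0$.
\end{assumption}

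\begin{assumption}\label{a:W}
$\W$ is nonnegative, $\W\bl=\bl$, and $\|\W^j\|_1\le C_0s^j$ for some $s\in[1,1/a)$ and all $j$. Also, $\|\M\|_1,\|\M\|_\infty\le C_0$, and $\X$ is nonstochastic with entries bounded by $C_0$.
\end{assumption}

Here $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the column and row sum norms. We use $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Assumption~\ref{a:v} allows the variances to differ in an unknown way. The bound on $\|\W^j\|_1$ follows from the usual requirement that $(\I-\alpha\W)^{-1}$ have bounded column sums, imposed at some $\alpha\in(a,1)$. We do not require $\W$ and $\M$ to commute.

All power series below have real coefficients. We write $f[j]$ for the coefficient of $z^j$ in $f$, and $|f|_R=\max_{|z|\le R}|f(z)|$. Fix radii $s<R<\bar R<1/a$. Cauchy's inequality $|f[j]|\le R^{-j}|f|_R$ gives
\begin{equation}\label{e:calc}
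\|f(\W)\|_1+\|f(\W)\|_\infty+\|f(\W)\|\le C|f|_R .
\end{equation}
In particular, $\A_\theta$ and $\A_\theta^{-1}$ are bounded in these norms, uniformly on $\Theta$. The letter $C$ denotes constants that do not depend on $n$.

\section{Least squares estimation approach}\label{s:ls}

For $\phi=(b,f_1,\dots,f_k)$, with $b$ real and the $f_i$ power series, let $L\phi=b\,\bl+\sum_if_i(\W)\X_i$. We use the following identification condition.

\begin{assumption}\label{a:id}
$\liminf_{n\to\infty} n^{-1}\|L\phi\|^2>0$ for each fixed $\phi\ne0$ whose series have radius of convergence greater than $s$.
\end{assumption}

Assumption~\ref{a:id} says that different multipliers produce different regression functions. It imposes no bound that is uniform in $\phi$. Typically there is none, since $z^j$ equals one at $z=1$ while $\W^j$ averages a centered regressor towards zero. Appendix~\ref{app:id} verifies the assumption for independently drawn regressors on directed networks with long shortest paths and nonzero weights bounded away from zero.

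We measure the distance between two parameters by
\[
d(\theta,\theta_0)=|b-b_0|+\sum_{i=1}^k|g_i-g_{0i}|_R .
\]
Let $\Z_1,\Z_2,\dots$ be the columns of $(\bl,\X,\W\X,\W^2\X,\dots)$, in this order. Their entries are uniformly bounded. The next theorem shows that finitely many of these instruments control the distance from a specification of finite order to every point of the model.

\begin{thm}\label{t:rigid}
Fix $N$.
\begin{enumerate}
\item[(i)] There is a constant $C$ such that
\begin{equation}\label{e:growth}
|qH_\nu-q_0H_{\nu_0}|_{\bar R}\le C\,|qH_\nu-q_0H_{\nu_0}|_R
\end{equation}
for all real polynomials $q,q_0$ of degree at most $p$, all $\nu\in\mathcal N$, and all $\nu_0\in\mathcal N$ with at most $N$ support points.
\item[(ii)] Under Assumptions \ref{a:W} and \ref{a:id}, there are $m$, $C$ and $n_0$ such that
\begin{equation}\label{e:lip}
d(\theta,\theta_0)\le C\max_{j\le m}\frac1n\bigl|\Z_j^\top(\bmu_\theta-\bmu_{\theta_0})\bigr|
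\end{equation}
for all $n\ge n_0$, $\theta\in\Theta$ and $\theta_0\in\Theta_N$. For each $\eta>0$, the same holds for all $\theta,\theta_0\in\Theta$ with $d(\theta,\theta_0)\ge\eta$, with $m$, $C$ and $n_0$ depending on $\eta$.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{p:rigid}.\end{proof}

The function $z^j$ grows by the factor $(\bar R/R)^j$ between the two radii. Inequality \eqref{e:growth} therefore says that a departure from a finite-order specification cannot be confined to distant lags, where the data would not detect it. The constants remain bounded when atoms merge, vanish, or cancel against a Durbin polynomial.

Let $\hat\theta$ be any measurable minimizer of $\|\Y-\bmu_\theta\|^2$ over $\Theta$. Neither this criterion nor $d$ involves $\rho$.

\begin{thm}\label{t:ls}
Under Assumptions \ref{a:v}--\ref{a:id}, $\sup_{\theta_0\in\Theta}\E d(\hat\theta,\theta_0)^2\to0$, and for every $N$,
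\[
\sup_{\theta_0\in\Theta_N}\E d(\hat\theta,\theta_0)^2=O(n^{-1}).
\]
\end{thm}
\begin{proof}See Appendix~\ref{p:ls}.\end{proof}

The set $\Theta_1$ contains the MESS with zero or small Durbin coefficients. With exogenous regressors, the irregularity found by \citet{JL18} thus affects individual coefficients but not the rate for the multipliers $g_i$.

\section{Impact measures}\label{s:impact}

Following \citet{LP09}, the average direct, total and indirect impacts of regressor $i$ are
\[
\mathrm{ADI}_i=\frac1n\tr g_i(\W),\qquad \mathrm{ATI}_i=g_i(1),\qquad \mathrm{AII}_i=\mathrm{ATI}_i-\mathrm{ADI}_i .
\]
By \eqref{e:calc}, each of them differs between $\theta$ and $\theta_0$ by at most $Cd(\theta,\theta_0)$. To obtain intervals of level $1-\gamma$, we invert moment tests as in \citet{AR49}, using the variance estimator of \citet{White80}.

\begin{algorithm}[Intervals for the impact measures]\label{alg}\leavevmode
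\begin{enumerate}
\item For $\theta\in\Theta$, compute the residuals $\V(\theta)=\A_\theta^{-1}(\Y-\bmu_\theta)$ and
\[
\hat\sigma_j^2(\theta)=\sum_{i=1}^n(\A_\theta^\top\Z_j)_i^2\,v_i(\theta)^2 .
\]
\item Let $\chi_j$ be the $1-\gamma/(2j(j+1))$ quantile of $N(0,1)$. Let $\mathcal S$ be the set of $\theta\in\Theta$ such that
\[
\bigl|\Z_j^\top(\Y-\bmu_\theta)\bigr|\le\chi_j\bigl(\hat\sigma_j^2(\theta)+n^{3/4}\bigr)^{1/2}\quad\text{for all }j\le\lceil\log n\rceil .
\]
\item For each impact measure, report the interval between its smallest and largest values on $\mathcal S$.
\end{enumerate}
\end{algorithm}

If $\mathcal S$ is empty, the model is rejected and the intervals have length zero.

\begin{thm}\label{t:ci}
Under Assumptions \ref{a:v} and \ref{a:W},
\[
\inf_{\theta_0\in\Theta}P_{\theta_0}(\theta_0\in\mathcal S)\ge1-\gamma-Cn^{-1/8}\log n ,
\]
so the intervals cover all impact measures simultaneously with at least this probability. If Assumption~\ref{a:id} also holds, the length $|I_n|$ of each interval satisfies $\sup_{\theta_0\in\Theta}\E|I_n|\to0$, and for every $N$,
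\[
\sup_{\theta_0\in\Theta_N}\E|I_n|=O(n^{-1/2}).
\]
These bounds are uniform over the disturbance distributions in Assumption~\ref{a:v}.
\end{thm}
\begin{proof}See Appendix~\ref{p:ci}.\end{proof}

If the SAR model or the MESS is true, the interval is thus within a constant factor of the root-$n$ length available to a researcher who knows the specification. If neither is true, it keeps its coverage throughout $\Theta$.

\section{Limits of model selection}\label{s:limits}

The lower bounds in this section apply to all intervals, including those based on pretests, information criteria, Bayes factors or model averaging. We fix $\gamma<1/2$.

\subsection{Specifications of infinite order}

Call a sequence of intervals for $\mathrm{ATI}_1$ \emph{honest} if its smallest coverage probability over $\Theta$ has lower limit at least $1-\gamma$.

\begin{assumption}\label{a:mix}
$\V\sim N(\mathbf 0,\sigma^2\I)$ with $\sigma^2>0$ known, and
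\[
\lim_{j\to\infty}\limsup_{n\to\infty}\frac1n\bigl(\|\W^j\|_F^2+\|\W^j\X\|_F^2\bigr)=0 .
\]
\end{assumption}

The second condition says that repeated averaging spreads over many units. Appendix~\ref{app:id} shows that it holds, together with Assumption~\ref{a:id}, for centered independent regressors on every connected network of bounded degree.

\begin{thm}\label{t:converse}
Let Assumptions \ref{a:W}--\ref{a:mix} hold. Fix $\theta_0\in\Theta$ with $\mathrm{ATI}_1\ne0$, $|c_0|<B$, and $\nu_0$ of total variation less than $B$.
\begin{enumerate}
\item[(i)] An honest interval with $\E_{\theta_0}|I_n|=O(n^{-1/2})$ exists if and only if $\theta_0$ has finite order. If the order is infinite, every honest interval has $\sqrt n\E_{\theta_0}|I_n|\to\infty$.
\item[(ii)] If the restriction on the negative part is removed from $\mathcal N$, every honest interval has $\sqrt n\E_{\theta_0}|I_n|\to\infty$, whatever the order of $\theta_0$.
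\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{p:converse}.\end{proof}

\subsection{Log-concave decay}\label{s:lc}

We now drop the product structure and retain only a shape restriction shared by the two specifications. Let $\mathcal G$ be the set of power series with $0\le g[j]\le Ba^j$ whose coefficients are log-concave. This means that $g[j]^2\ge g[j-1]g[j+1]$ and that no zero coefficient lies between two positive ones.

\begin{assumption}\label{a:graph}
$\W$ is the row-normalized adjacency matrix of a connected undirected graph with degrees at most $D$, where $D\ge2$ is fixed. We observe $(\mathbf x,\Y)$ with
\[
\Y=b\,\bl+g(\W)(\mathbf x+\V),\qquad b\in\mathbb R,\quad g\in\mathcal G .
\]
The entries of $\mathbf x$ are i.i.d.\ and bounded by $C_0$, with mean zero and variance one, and $\V\sim N(\mathbf 0,\I)$ is independent of $\mathbf x$.
\end{assumption}

Among intervals that cover the total impact with probability at least $1-\gamma$ throughout this model, let $\mathcal L_n(g)$ be the infimum of the expected length at $(b,g)$. The bounds below hold for every $b$.

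\begin{thm}\label{t:lc}
Let Assumption~\ref{a:graph} hold.
\begin{enumerate}
\item[(i)] Let $g(z)=(1-\alpha z)^{-1}\in\mathcal G$ with $\alpha>0$, and $K_n=\min\{j\ge0:\alpha^{2j}\tr(\W^{2j})\le1\}$. For large $n$,
\[
C^{-1}\alpha^{K_n}\le\mathcal L_n(g)\le C\alpha^{K_n}.
\]
\item[(ii)] Let $g(z)=e^{-\lambda z}\in\mathcal G$ with $\lambda<0$. For large $n$,
\[
\mathcal L_n(g)\le n^{-1/2}\exp(C\log n/\log\log n).
\]
\end{enumerate}
The constants depend on the network only through $D$. A single interval, which does not use $g$, attains (ii) and attains (i) up to a factor $\sqrt{\log n}$.
\end{thm}
\begin{proof}See Appendix~\ref{p:lc}.\end{proof}

The quantity $n^{-1}\tr(\W^{2j})$ is the average return probability of the random walk on the network. On a square torus with rook contiguity, it is of order $1/j$ for $1\le j=O(\log n)$. The SAR rate is then $\sqrt{(\log n)/n}$, so the functional form contributes little.

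Now consider a random $D$-regular graph with $D\ge3$, and let $\varrho=2\sqrt{D-1}/D$. Closed walks on the covering tree give $\tr(\W^{2j})\ge n\varrho^{2j+o(j)}$ \citep{Kesten59}. With probability tending to one, all eigenvalues but one have modulus at most $\varrho+o(1)$ \citep{Friedman08}, so that $\tr(\W^{2j})\le1+n(\varrho+o(1))^{2j}$. The SAR rate is therefore
\[
n^{-\vartheta+o(1)},\qquad \vartheta=\frac{\log\alpha}{2\log(\alpha\varrho)}<\frac12 .
\]
For $D=10$ and $\alpha=0.6$, we have $\varrho=0.6$ and $\vartheta=1/4$. On such a network, root-$n$ precision for a SAR total impact depends on assumptions about lags that the data cannot detect.

\section{Conclusion and outlook}\label{s:end}

We have determined how much of a spatial specification is needed for inference on impacts:
\begin{itemize}
\item If spillovers are composed of stages, all but a bounded number of them positive, then neither their number nor their type has to be selected.
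\item In that model, valid intervals of root-$n$ length exist exactly at the specifications of finite order, under the conditions of Theorem~\ref{t:converse}.
\item Under log-concave decay alone, the MESS retains an almost parametric rate, whereas the SAR rate depends on the return probabilities of the network.
\end{itemize}
These results concern rates. The constant in \eqref{e:lip} comes from a compactness argument and may be large. The optimization problems are not convex, and we have not studied their numerical solution or the finite sample length of the intervals. Explicit constants and efficient algorithms are the natural next steps. It would also be useful to allow endogenous regressors, or several noncommuting weights matrices in the outcome equation.

\appendix
\section*{Appendix}
\section{Useful Lemmas}

Lemmas \ref{l:poly} and \ref{l:two} are standard, and we include their short proofs. Lemmas \ref{l:spec} and \ref{l:sar} are used only for Theorem~\ref{t:lc}.

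\begin{lemma}\label{l:poly}
Fix $m$ and $1\le R_1<R_2<1/a$. There is a $C$ such that every polynomial $P$ of degree at most $m$ satisfies $|P(z)|\ge|P|_1/C$ on some circle $|z|=R_*$ with $R_*\in[R_1,R_2]$, and on some segment $\{te^{\mathrm i\varphi}:1\le t\le R_2\}$. Consequently, $|P|_1|F|_{R_1}\le C|PF|_{R_2}$ for every $F$ analytic in $|z|<1/a$.
\end{lemma}
\begin{proof}
Assume $P\ne0$, and fix $m+1$ distinct such circles. Their $\eta$-neighborhoods are disjoint for some $\eta>0$, so one of these neighborhoods contains no zero of $P$. The same applies to $m+1$ distinct segments. On the chosen curve, each zero $\zeta$ satisfies $1+|\zeta|\le1+R_2+|z-\zeta|\le C|z-\zeta|$. Multiplying over the zeros gives the lower bound. The last claim follows from the maximum principle.
\end{proof}

\begin{lemma}\label{l:two}
Let $\mathrm{KL}$ be the Kullback--Leibler divergence of $P_1$ from $P_0$.
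\begin{enumerate}
\item[(a)] If an interval $I$ covers $\tau_i$ with probability at least $1-\gamma$ under $P_i$ for $i=0,1$, then $\E_0|I|\ge|\tau_1-\tau_0|(1-2\gamma-\sqrt{\mathrm{KL}/2})$.
\item[(b)] Let $P_0$ and $P_1$ be the laws of $\bmu_0+\A\V$ and $\bmu_1+(\I+\G)\A\V$, where $\V\sim N(\mathbf 0,\I)$. If $\|\A\|,\|\A^{-1}\|\le C_1$ and $\|\G\|\le1/(2C_1^2)$, then $\mathrm{KL}\le C(\|\bmu_1-\bmu_0\|^2+\|\G\|_F^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By Pinsker's inequality, $I$ contains both points with $P_0$-probability at least $1-2\gamma-\sqrt{\mathrm{KL}/2}$.

(b) With $\bm\Delta=\A^{-1}\G\A$,
\[
2\,\mathrm{KL}=\|\A^{-1}(\bmu_1-\bmu_0)\|^2+\|\bm\Delta\|_F^2+2\tr\bm\Delta-2\log\det(\I+\bm\Delta).
\]
Expand the logarithm and use $|\tr\bm\Delta^j|\le2^{2-j}\|\bm\Delta\|_F^2$ for $j\ge2$.
\end{proof}

Under Assumption~\ref{a:graph}, conjugating $\W$ by the square root of the degree matrix gives a symmetric nonnegative matrix $\widetilde\W$, whose nonzero entries are at least $1/D$. Let $\pi_n$ be the empirical distribution of its eigenvalues, and let $\omega_j=\tr(\W^{2j})$. Then $\pi_n$ is supported in $[-1,1]$ and has nonnegative moments, the sequence $\omega_j$ is nonincreasing, and
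\begin{equation}\label{e:omega}
1\le\omega_j\le n,\qquad\|\W^j\|_F^2\le D\omega_j,\qquad\|f(\W)\|\le\sqrt D\,|f|_1 .
\end{equation}

\begin{lemma}\label{l:spec}
Let Assumption~\ref{a:graph} hold, and put $\Gamma=4D^2$.
\begin{enumerate}
\item[(a)] If $D^m\le n$ and $f$ has absolutely summable coefficients, then
\[
\sum_j|f[j]|\le\Gamma^{m+1}\Bigl(\max_{0\le j\le m}\Bigl|\int z^jf\,d\pi_n\Bigr|+\sum_{j>m}|f[j]|\Bigr).
\]
\item[(b)] Let $\pi$ be a weak limit of $\pi_n$ along networks of diverging size, and let $\varrho$ be the largest modulus in its support. Then the support has an accumulation point in $(-\varrho,\varrho)$.
\item[(c)] Along any networks of diverging size, if $|f_n[j]|\le Ba^j$ and $\int z^jf_n\,d\pi_n\to0$ for all $j$, then $f_n[j]\to0$ for all $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $D^m\le n$. Fewer than $D^m$ units lie within distance $m-1$ of a given unit, so some unit lies at distance exactly $m$ from it. If $P$ is monic of degree $m$, the corresponding entry of $P(\widetilde\W)$ equals that of $\widetilde\W^m$ and is at least $D^{-m}$. Hence
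\begin{equation}\label{e:monic}
\int P^2\,d\pi_n=n^{-1}\|P(\widetilde\W)\|_F^2\ge D^{-2m}.
\end{equation}

(a) By \eqref{e:monic}, the orthonormal polynomials $P_0,\dots,P_m$ of $\pi_n$ exist, and $P_j$ has leading coefficient at most $D^j$. Its zeros lie in $[-1,1]$, so its absolute coefficients sum to at most $(2D)^j$. Let $\eta$ be the expression in parentheses in (a), and let $\bar f$ be the Taylor polynomial of $f$ of degree $m$. Then $|\int P_j\bar f\,d\pi_n|\le(2D)^j\eta$. Expanding $\bar f$ in the $P_j$ gives $\sum_j|f[j]|\le(1+\sum_{j=0}^m\Gamma^j)\eta\le\Gamma^{m+1}\eta$.

(b) The measure $\pi$ satisfies the lower bound in \eqref{e:monic} for every $m$. Suppose that there is no such accumulation point. Then only finitely many support points have $|z^2-\varrho^2|>1/(2D^2)$. Let $Q$ be a monic polynomial vanishing at them. We obtain $\int Q^2(z^2-\varrho^2)^{2j}d\pi\le C4^{-j}D^{-4j}$, which contradicts that lower bound for large $j$.

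(c) Every subsequence has a further subsequence along which $\pi_n\to\pi$ and $f_n\to f$ locally uniformly in $|z|<1/a$. All moments of the signed measure $f\pi$ vanish, so $f=0$ on the support of $\pi$. By (b), $f\equiv0$.
\end{proof}

Let $g=(1-\alpha z)^{-1}\in\mathcal G$ with $\alpha>0$. For $h\in\mathcal G$, put $\Delta(h)=|h[0]-1|+|h[1]-\alpha|$. Let $\tilde h$ be the geometric series with the same first two coefficients as $h$. There is a $\Delta_0>0$ such that, whenever $\Delta(h)\le\Delta_0$,
\begin{equation}\label{e:geo}
|\tilde h-g|_R\le C\Delta(h)\qquad\text{and}\qquad0\le h[j]\le\tilde h[j]\ \text{ for all }j .
\end{equation}
The first inequality holds because $\alpha R<1$, and the second follows from log-concavity.

\begin{lemma}\label{l:sar}
There are $m$, $C$ and $n_0$ such that $\Delta(h)\le C\max_{0\le j\le m}|\int z^j(h-g)\,d\pi_n|$ for all $h\in\mathcal G$ and all networks in Assumption~\ref{a:graph} with $n\ge n_0$.
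\end{lemma}
\begin{proof}
Suppose not. Then there are networks of diverging size and $h_n\in\mathcal G$ with $\Delta_n=\Delta(h_n)>0$ and $\Delta_n^{-1}\int z^j(h_n-g)\,d\pi_n\to0$ for every $j$. Since $\Delta_n$ is bounded, Lemma~\ref{l:spec}(c) gives $\Delta_n\to0$. Put
\[
u_n=(\tilde h_n-h_n)/\Delta_n,\qquad w_n=(\tilde h_n-g)/\Delta_n .
\]
By \eqref{e:geo} and Montel's theorem, along a subsequence $\pi_n\to\pi$ and $w_n\to w$ uniformly on the closed unit disc, with $|w[0]|+|w[1]|=1$. Since $u_n-w_n=(g-h_n)/\Delta_n$, we have $\int z^ju_n\,d\pi_n\to\int z^jw\,d\pi$ for every $j$.

The moments of $\pi_n$ are nonnegative, so $\int|z|^{j+1}d\pi_n\le\int(z^j+z^{j+1})\,d\pi_n$ for both parities of $j$. The coefficients of $u_n$ are nonnegative, and hence
\begin{equation}\label{e:tight}
\int|z|\,u_n(|z|)\,d\pi_n\le\int(1+z)u_n\,d\pi_n=O(1).
\end{equation}
The signed measures $zu_n\pi_n$ therefore have bounded total variation. As their moments converge, they converge weakly to $zw\pi$.

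Let $\varrho$ be as in Lemma~\ref{l:spec}(b). For $0<t<\varrho$, we have $\liminf\pi_n(|z|>t)>0$, so \eqref{e:tight} also gives $|u_n|_t=u_n(t)=O(1)$. Along a further subsequence, $u_n\to u$ locally uniformly in $|z|<\varrho$, with $u[0]=u[1]=0$. Comparing the two limits shows that $z(u-w)$ vanishes on the support of $\pi$ inside $(-\varrho,\varrho)$. By Lemma~\ref{l:spec}(b), $u=w$. This contradicts $|w[0]|+|w[1]|=1$.
\end{proof}

\section{Proofs of Main Results}

\subsection{Proof of Theorem \ref{t:rigid}}\label{p:rigid}

\textbf{Proof of (i).} Fix $\bar R<R_2<R_3<1/a$. Let $\upsilon=\nu-\nu_0$, $H=H_\upsilon$ and
\[
\psi(z)=\frac{H'(z)}{H(z)}=\int\frac{\upsilon(dt)}{1-tz}.
\]
On $|z|\le R_3$, the functions $H^{\pm1}$, $H_{\nu_0}^{\pm1}$ and $\psi$ are uniformly bounded. It therefore suffices to prove $|u|_{\bar R}\le C|u|_R$ for $u=qH-q_0$. If $q=0$ or $q_0=0$, this follows from the equivalence of norms on polynomials of degree at most $p$. Otherwise, rescale $(q,q_0)$ so that $|q|_1=1$, and define
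\[
F=qu'-(q'+q\psi)u=q'q_0-qq_0'+qq_0\psi .
\]
Since $R>1$, the first expression and Cauchy's inequality give $|F|_1\le C|u|_R$.

We next bound $F$ on a larger disc. The measure $\upsilon$ is nonnegative outside some points $t_1,\dots,t_{N+r}$. Put
\[
Q(z)=\prod_{i=1}^{N+r}(1-t_iz),\qquad T=qq_0Q,\qquad P=qq_0Q^2,\qquad m=2p+N+r .
\]
Then $PF=P(q'q_0-qq_0')+T^2\psi$, and the first term is a polynomial of degree less than $2m$. The real polynomial $T^*(t)=t^mT(1/t)$ is divisible by $\prod_i(t-t_i)$, so $(T^*)^2\upsilon$ is a nonnegative measure on $[-a,a]$. Because $\psi[j]=\int t^j\upsilon(dt)$ and $\deg T\le m$,
\[
(PF)[2m+j]=\int t^j\,T^*(t)^2\,\upsilon(dt),\qquad j\ge0 .
\]
It follows that $|(PF)[2m+j]|\le a^j(PF)[2m]$. As $aR_3<1$,
\[
|PF|_{R_3}\le C\max_{j\le2m}|(PF)[j]|\le C|PF|_1\le C|P|_1|F|_1 .
\]
Lemma~\ref{l:poly} now gives $|F|_{R_2}\le C|F|_1\le C|u|_R$.

Finally, we recover $u$ from the identity
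\[
\Bigl(\frac{u}{qH}\Bigr)'=\frac{F}{q^2H}.
\]
By Lemma~\ref{l:poly}, $|q|\ge1/C$ on a circle of radius $R_*\in[\bar R,R_2]$ and on a radial segment joining the unit circle to it. At the inner end of the segment, $|u/(qH)|\le C|u|_R$. Integrating along the segment and then along the circle gives $|u/(qH)|\le C|u|_R$ on the whole circle. Hence $|u|\le C|u|_R$ there, and the maximum principle completes the proof.

\medskip\noindent
\textbf{Proof of (ii).} Write $|\phi|_R=|b|+\sum_i|f_i|_R$. Suppose that the claim fails. Take a violating pair for each choice $m=C=n_0=1,2,\dots$, and divide $(b-b_0,g_1-g_{01},\dots,g_k-g_{0k})$ by $d(\theta,\theta_0)$. Along a sequence of sample sizes tending to infinity, we obtain $\phi_n$ with
\[
|\phi_n|_R=1,\qquad n^{-1}\Z_j^\top L\phi_n\to0\quad\text{for every }j .
\]
If $\theta_0\in\Theta_N$, then $|\phi_n|_{\bar R}$ is bounded by (i). If instead $d(\theta,\theta_0)\ge\eta$, it is bounded by $C/\eta$. By Montel's theorem, a subsequence converges in $|\cdot|_R$ to some $\phi$ that is analytic in $|z|<\bar R$ and has $|\phi|_R=1$. By \eqref{e:calc}, $n^{-1}\Z_j^\top L\phi\to0$ for every $j$ along this subsequence.

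Let $\bar\phi$ be obtained by truncating each series in $\phi$ at degree $J$. Then $L\bar\phi$ is a fixed linear combination of finitely many $\Z_j$, and the entries of $L(\phi-\bar\phi)$ are $O(R^{-J})$. Thus
\[
n^{-1}\|L\phi\|^2\le n^{-1}(L\bar\phi)^\top L\phi+CR^{-J}=o(1)+CR^{-J}.
\]
Since $J$ is arbitrary, this contradicts Assumption~\ref{a:id}. \qed

\subsection{Proof of Theorem \ref{t:ls}}\label{p:ls}

Let $\beps=\A_{\theta_0}\V$, $\hat d=d(\hat\theta,\theta_0)$ and
\[
\xi=|\beps^\top\bl|+\sum_{i=1}^k\sum_{j\ge0}R^{-j}|\beps^\top\W^j\X_i| .
\]
The covariance matrix of $\beps$ has bounded norm, and $\|\W^j\X_i\|\le C_0\sqrt n$. Minkowski's inequality gives $\E\xi^2\le Cn$. By the definition of $\hat\theta$ and Cauchy's inequality,
\[
\|\bmu_{\hat\theta}-\bmu_{\theta_0}\|^2\le2\beps^\top(\bmu_{\hat\theta}-\bmu_{\theta_0})\le2\hat d\,\xi .
\]
For $\theta_0\in\Theta_N$ and large $n$, \eqref{e:lip} implies $n\hat d^{\,2}\le C\|\bmu_{\hat\theta}-\bmu_{\theta_0}\|^2$. Hence $\hat d\le C\xi/n$, which proves the rate. For general $\theta_0$, the last part of Theorem~\ref{t:rigid}(ii) gives $\hat d\le\eta+C_\eta\xi/n$ for every $\eta>0$ and large $n$. This proves uniform consistency. \qed

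\subsection{Proof of Theorem \ref{t:ci}}\label{p:ci}

\textbf{Coverage.} Fix $j$, and let $w_i=(\A_{\theta_0}^\top\Z_j)_i$. These weights are bounded uniformly in $i$, $j$ and $\theta_0$. At $\theta_0$, the $j$th statistic is $\sum_iw_iv_i$. Denote its variance by $\sigma_j^2$.

If $\sigma_j^2\le n^{5/8}$, Chebyshev's inequality shows that the $j$th constraint fails with probability at most $n^{-1/8}/\chi_1^2$. Suppose that $\sigma_j^2>n^{5/8}$. The estimator $\hat\sigma_j^2(\theta_0)=\sum_iw_i^2v_i^2$ has mean $\sigma_j^2$ and variance at most $Cn$. Thus $\hat\sigma_j^2(\theta_0)+n^{3/4}\ge\sigma_j^2$ except with probability $Cn^{-1/2}$. By the Cauchy--Schwarz inequality, $\sum_i\E|w_iv_i|^3\le C\sigma_j\sqrt n$. The Berry--Esseen error for $\sum_iw_iv_i/\sigma_j$ is therefore at most $C\sqrt n/\sigma_j^2\le Cn^{-1/8}$.

In both cases, the constraint fails with probability at most $\gamma/(j(j+1))+Cn^{-1/8}$. Summing over $j\le\lceil\log n\rceil$ gives the coverage bound.

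\medskip\noindent
\textbf{Length.} Uniformly in $\theta$ and $j$, we have $\hat\sigma_j(\theta)\le C\|\V(\theta)\|\le C(\sqrt n+\|\V\|)$. Fix $m$. For large $n$, every $\theta\in\mathcal S$ satisfies
\[
\max_{j\le m}\bigl|\Z_j^\top(\bmu_\theta-\bmu_{\theta_0})\bigr|\le\sum_{j\le m}|\Z_j^\top\A_{\theta_0}\V|+C\chi_m(\sqrt n+\|\V\|).
\]
The right side does not depend on $\theta$ and has expectation $O(\sqrt n)$. Since $|I_n|\le C\sup_{\theta\in\mathcal S}d(\theta,\theta_0)$, Theorem~\ref{t:rigid}(ii) gives $\E|I_n|\le Cn^{-1/2}$ on $\Theta_N$. On $\Theta$, it gives $\E|I_n|\le C\eta+C_\eta n^{-1/2}$ for every $\eta>0$ and large $n$. \qed

\subsection{Proof of Theorem \ref{t:converse}}\label{p:converse}

Sufficiency in (i) is Theorem~\ref{t:ci}. For the rest of (i), let $\nu_*$ be the positive part of $\nu_0$. For (ii), let $\nu_*$ be Lebesgue measure on $[-a,a]$. In both cases, $\nu_*$ has infinite support. Let $\mathcal F$ be the linear space of functions $f=\int\kappa_t\,\varphi(t)\,\nu_*(dt)$ with $\varphi$ real, measurable and bounded.

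We claim that the closure of $\mathcal F$ in $|\cdot|_R$ contains $z^j$ for every $j\ge1$. Taking $\varphi$ to be normalized indicators of small intervals shows that it contains $\kappa_t$ for each $t$ in the support of $\nu_*$. Let $\Lambda$ be a continuous linear functional that vanishes on $\mathcal F$. The function
\[
t\mapsto\Lambda(\kappa_t)=\sum_{j\ge1}t^{j-1}\Lambda(z^j)/j
\]
is analytic in $|t|<1/R$ and has infinitely many zeros in $[-a,a]$. Thus $\Lambda(z^j)=0$ for all $j\ge1$, and the claim follows from the Hahn--Banach theorem.

Fix $\eta>0$. By the claim, \eqref{e:calc} and Assumption~\ref{a:mix}, there is an $f\in\mathcal F$ with
\[
f(1)=1,\qquad\limsup_{n\to\infty}n^{-1}\bigl(\|f(\W)\|_F^2+\|f(\W)\X\|_F^2\bigr)\le\eta^4 .
\]
Let $\varphi$ be the corresponding function and $\epsilon=1/(\eta\sqrt n)$. Define $\theta_n$ from $\theta_0$ by setting $\nu_n=\nu_0+\epsilon\varphi\nu_*$ and $c_n=c_0e^{-\epsilon}$. For large $n$, it belongs to the relevant parameter space, and
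\[
b_n=b_0,\qquad g_{ni}=g_{0i}e^{\epsilon f},\qquad\A_{\theta_n}=e^{\epsilon f(\W)}\A_{\theta_0}.
\]
For large $n$, we can write $e^{\epsilon f}-1=\epsilon f\tilde f$ with $|\tilde f|_R\le2$. Lemma~\ref{l:two}(b) then gives $\limsup\mathrm{KL}\le C\eta^2$, with $C$ independent of $\eta$. The two total impacts differ by $|g_{01}(1)|(e^\epsilon-1)$. By Lemma~\ref{l:two}(a), every honest interval satisfies
\[
\liminf_{n\to\infty}\sqrt n\E_{\theta_0}|I_n|\ge|g_{01}(1)|\,(1-2\gamma-C\eta)/\eta .
\]
Letting $\eta\to0$ completes the proof. \qed

\subsection{Proof of Theorem \ref{t:lc}}\label{p:lc}

\textbf{Lower bound in (i).} Let $K=K_n+j_0$, where $j_0$ is a constant, and let $h=(1-\alpha^Kz^K)g$. This is $g$ with all lags from $K$ onward removed. Hence $h\in\mathcal G$ and $g(1)-h(1)=\alpha^K/(1-\alpha)$. For $j_0$ large, apply Lemma~\ref{l:two}(b) conditionally on $\mathbf x$, with $\A=g(\W)$ and $\G=-\alpha^K\W^K$. Averaging over $\mathbf x$ and using \eqref{e:omega} gives $\mathrm{KL}\le C\alpha^{2K}\omega_K\le C\alpha^{2j_0}$. Lemma~\ref{l:two}(a) yields the bound once $j_0$ is large enough.

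\medskip\noindent
\textbf{Construction of the intervals.} Let $T_j=n^{-1}\mathbf x^\top\W^j(\I-\bl\bl^\top/n)\Y$. If $g\in\mathcal G$ is the true multiplier, then $T_j=n^{-1}\mathbf x^\top\G_j(\mathbf x+\V)$ with $\G_j=\W^j(\I-\bl\bl^\top/n)g(\W)$. We have
\[
\tr\G_j=n\int z^jg\,d\pi_n-g(1),\qquad\|\G_j\|_F^2\le C\omega_j .
\]
The variable $nT_j$ has mean $\tr\G_j$ and variance at most $C\|\G_j\|_F^2$. Since $\omega_j\ge1$, it follows that $\E(T_j-\int z^jg\,d\pi_n)^2\le C_1\omega_j/n^2$, where $C_1$ depends only on $a$, $B$, $D$ and $C_0$.

For a finite index set $\mathcal J$, let
\[
\mathcal S_{\mathcal J}=\Bigl\{h\in\mathcal G:\ \sum_{j\in\mathcal J}\frac{n^2}{\omega_j}\Bigl(T_j-\int z^jh\,d\pi_n\Bigr)^2\le\frac{C_1|\mathcal J|}{\gamma}\Bigr\},
\]
and report the smallest closed interval containing $h(1)$ for all $h\in\mathcal S_{\mathcal J}$. By Markov's inequality, its coverage is at least $1-\gamma$ throughout the model. By the triangle inequality, there is a random variable $\xi\ge0$ with $\E\xi^2\le C|\mathcal J|$ such that
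\begin{equation}\label{e:mom}
\Bigl|\int z^j(h-g)\,d\pi_n\Bigr|\le\frac{\xi\sqrt{\omega_j}}{n}\le\frac{\xi}{\sqrt n}\qquad\text{for all }j\in\mathcal J,\ h\in\mathcal S_{\mathcal J}.
\end{equation}

\medskip\noindent
\textbf{Upper bound in (i).} Now let $K=K_n-1$, so that $n^{-1/2}\le\omega_K^{-1/2}<\alpha^K$. Take $\mathcal J=\{0,\dots,m\}\cup\{K,K+1\}$, with $m$ from Lemma~\ref{l:sar}. Let $h\in\mathcal S_{\mathcal J}$. By that lemma and \eqref{e:mom}, $\Delta(h)\le C\xi/\sqrt n$. If $\Delta(h)>\Delta_0$, the boundedness of $\mathcal G$ gives $|h(1)-g(1)|\le C\Delta(h)\le C\xi\alpha^K$.

Otherwise, $u=\tilde h-h$ has nonnegative coefficients. For $j\le K$, one of $K+j$ and $K+j+1$ is even and at most $2K$. Hence $\int(z^K+z^{K+1})z^j\,d\pi_n\ge\omega_K/n$ for these $j$, and the integral is nonnegative for all $j$. Using \eqref{e:geo}, \eqref{e:mom} and $\int|z|^Kd\pi_n\le\sqrt{\omega_K/n}$, we obtain
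\[
\frac{\omega_K}{n}\sum_{j\le K}u[j]\le\int(z^K+z^{K+1})\,u\,d\pi_n\le\frac{2\xi\sqrt{\omega_K}}{n}+C\Delta(h)\sqrt{\frac{\omega_K}{n}} .
\]
Thus $\sum_{j\le K}u[j]\le C\xi\omega_K^{-1/2}\le C\xi\alpha^K$. Also, $\sum_{j>K}u[j]\le\sum_{j>K}\tilde h[j]\le C\alpha^K+C\Delta(h)$. In both cases, therefore, $|h(1)-g(1)|\le C(1+\xi)\alpha^K$. Since $|\mathcal J|$ is bounded, taking expectations proves the upper bound.

\medskip\noindent
\textbf{Proof of (ii).} Take $\mathcal J=\{j\ge0:D^j\le n\}$. The event $\xi>n^{1/4}$ has probability $O(n^{-1/2}\log n)$ and the length is bounded, so this event contributes less than the claimed bound. We work on its complement. Let $f=h-g$. The following statements hold for large $n$, uniformly over $h\in\mathcal S_{\mathcal J}$.

By \eqref{e:mom} and Lemma~\ref{l:spec}(c), $f[j]\to0$ for each $j$. Choose $j_0$ with $g[j_0+1]/g[j_0]<\Gamma^{-2}$. The same inequality then holds for $h$, and log-concavity gives $|f[j]|\le C\Gamma^{-2j}$ for all $j$. Lemma~\ref{l:spec}(a) with $m=\lfloor\log n/(8\log\Gamma)\rfloor$ yields
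\[
\sum_j|f[j]|\le\Gamma^{m+1}(n^{-1/4}+C\Gamma^{-2m})\le Cn^{-1/8}.
\]
Next let $K=\lfloor\log n/(16\log\log n)\rfloor$. By Stirling's formula, $g[K]$ and $g[K+1]$ are $n^{-1/16+o(1)}$. The last display then gives $h[K+1]/h[K]\le2|\lambda|/K$. Using log-concavity again,
\[
\sum_{j>17K}|f[j]|\le C(2|\lambda|/K)^{16K}=n^{-1+o(1)} .
\]
Lemma~\ref{l:spec}(a) with $m=17K$ now gives $|f(1)|\le\Gamma^{17K+1}(1+\xi)/\sqrt n$. Taking expectations proves (ii).

Finally, $K_n\le1+\log n/(2\log(1/a))$. For a constant $C$ depending only on $a$ and $D$, the set $\mathcal J=\{0,\dots,\lceil C\log n\rceil\}$ therefore eventually contains both index sets used above. It has $\E\xi^2=O(\log n)$, which proves the last assertion. \qed

\section{Details of the Identification Conditions}\label{app:id}

Let $\W$ satisfy Assumption~\ref{a:W}, and let its nonzero entries be at least $w>0$. Suppose that, for each $m$, the fraction of units from which some unit is at directed distance exactly $m$ has a positive lower limit. This extends the distance condition of \citet{BDF09} to all orders. Let the rows of $\X$ be i.i.d.\ and bounded, with mean zero and nonsingular covariance matrix $\bm\Sigma$. We show that Assumption~\ref{a:id} holds almost surely.

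For fixed $j$ and $j'$, changing one row of $\X$ changes $n^{-1}\Z_j^\top\Z_{j'}$ by $O(1/n)$. By the bounded differences inequality and the Borel--Cantelli lemma, each of these countably many quantities differs from its mean by $o(1)$ almost surely. Truncating the series shows that, on a single event of probability one and for every $\phi$,
\begin{equation}\label{e:lln}
\frac1n\|L\phi\|^2=b^2+\frac1n\sum_{i,i'}\Sigma_{ii'}\tr\bigl(f_i(\W)^\top f_{i'}(\W)\bigr)+o(1).
\end{equation}
The double sum is at least $\lambda_{\min}(\bm\Sigma)\sum_i\|f_i(\W)\|_F^2$. For $f\ne0$, write $f=Pu$, where $P$ is the monic polynomial formed from the zeros of $f$ in $|z|\le s$. Then $1/u$ is analytic in a disc of radius greater than $s$, so $\|u(\W)^{-1}\|\le C$ and $\|f(\W)\|_F\ge\|P(\W)\|_F/C$. If $P$ has degree $m$, each entry of $P(\W)$ at distance $m$ is at least $w^m$. Thus $\liminf n^{-1}\|f(\W)\|_F^2>0$, which proves Assumption~\ref{a:id}.

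Now let the network be as in Assumption~\ref{a:graph}, with degrees $d_y$. The identity $d_y(\W^j)_{yi}=d_i(\W^j)_{iy}$ gives $\|\W^j\|_1\le D$, and the distance condition was checked in the proof of Lemma~\ref{l:spec}. It remains to verify the limit in Assumption~\ref{a:mix}. Let $(u_y)$ be a column of $\W^j$, with $j\ge1$. The matrix $\W$ is self-adjoint for the inner product weighted by the degrees, so
\[
\frac12\sum_{y,y'}d_y(\W^2)_{yy'}(u_y-u_{y'})^2\le D\max_{-1\le t\le1}t^{2j}(1-t^2)\le\frac Dj .
\]
Hence $|u_y-u_{y'}|\le D/\sqrt j$ whenever $y$ and $y'$ have a common neighbor. If $n\ge D^{2m}$, a shortest path of length $2m$ starts at a maximizer of $u$. It contains at least $m$ units with $u_y\ge\max u-mD/\sqrt j$. Since $\sum_yu_y\le D$, every entry of $\W^j$ is at most $D/m+mD/\sqrt j$. The rows of $\W^j$ sum to one, so the same bound holds for $n^{-1}\|\W^j\|_F^2$. Taking $m=\lceil j^{1/4}\rceil$ and applying \eqref{e:lln} to the columns of $\W^j\X$ gives the required limit almost surely.

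\end{document}
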